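# The Exact Price of Dropping the Clock in Reinforcement Learning with Bounded Temporal Logic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that must satisfy a bounded temporal logic constraint with a given probability in every episode needs a fallback policy that is certified before learning starts. The best fallback reads a clock, so its size grows with the deadline. Policy-switching methods use stationary policies instead. We determine what this costs. Suppose that a clocked policy has certified failure probability $\delta$, and that a policy without a clock is given $\lambda$ times as long. In the worst case, the best guarantee for a stationary policy is exactly
$$\Phi_\lambda(\delta)=\inf_{z>0}\Big(\frac{z-1}{z^\lambda-1}+z\delta\Big).$$
For an agent that switches among $m$ stationary policies, it is $\delta^{c_m+o(1)}$ as $\delta\to0$, where $1/c_m=1+m\big((\tfrac{\lambda}{\lambda-1})^{1/m}-1\big)$. These exponents stay bounded away from one as $m$ grows. To keep the failure probability at $O(\delta)$, $\Theta(\log(1/\delta))$ stationary policies are necessary and sufficient, and randomization is required. None of these guarantees depends on the number of states or the length of the deadline.

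## 1. Introduction

Reinforcement learning (RL) is often applied to systems that have duties to perform while they learn. A robot may be free to search for reward, provided that it completes a delivery on time in 90% of its shifts. Bounded temporal logic (BTL) expresses such duties. To meet one from the first episode, the agent needs a fallback policy whose success probability can be certified from prior knowledge.

Shielding (Alshiekh et al., 2018) enforces temporal logic constraints by overriding actions. For BTL constraints with a probability threshold, Aksaray et al. (2021) and Lin et al. (2023) work on a *time-product* Markov decision process (MDP), whose states record the physical state, the progress of the task, and the time. This space is large. Lin et al. (2024) therefore remove the time coordinate and switch between a learned policy and a stationary fallback. Their guarantee assumes that the fallback meets the threshold. It leaves open whether a good stationary fallback exists whenever a good clocked one does.

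It is well known that stationary policies can be suboptimal under a deadline; see Majumdar et al. (2020) for related decision problems in continuous time. Li et al. (2021) and Zhang et al. (2022) approximate time-dependent policies by stationary ones, with losses that depend on the number of states. The closest work on memory is by Chatterjee and Ibsen-Jensen (2012). They show that counter-based policies need $\Theta(n+\log\log(1/\eta))$ bits to come within $\eta$ of the optimal probability of meeting a deadline in an $n$-state MDP. We know of no earlier sharp trade-off between time, memory and reliability that is independent of the state space.

This paper establishes that trade-off. Theorem 1 gives the exact worst-case loss for stationary policies, under the prior knowledge assumed by Lin et al. (2024), and a fallback that attains it. Theorem 2 gives the exact reliability exponent for switching among any fixed number of stationary policies. Theorem 3 gives the order of the number of policies needed to recover the clocked guarantee. We use three existing devices: exponential utility with optional stopping (Howard and Matheson, 1972; Denardo and Rothblum, 1979), states that make a player choose from a set of positions (Ohlmann, 2023; Casares and Ohlmann, 2023), and Erlang's method of stages.

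## 2. Preliminaries: Bounded Temporal Logic and Clocked Policies

A BTL formula, such as a temporally relaxed formula of Time Window Temporal Logic (Vasile et al., 2017), can be translated into a finite automaton. Satisfying it then amounts to reaching an accepting state of the product of the MDP and the automaton within the time bound $T$. We work directly with this product.

**Definition 1 (Product MDP with a prior).** A product MDP has a finite state set $S_P$, an initial state $p_0$, an absorbing accepting set $F_P$, and finitely many actions at each state. A *prior* assigns to each state–action pair a nonempty set $\mathcal U(p,a)$ of next-state distributions. A *consistent model* selects one distribution from each set.

The MDP is *known* if every $\mathcal U(p,a)$ is a singleton. In an *$\epsilon$-prior*, $\mathcal U(p,a)$ consists of all distributions that have a specified support and give probability at least $1-\epsilon$ to a specified intended successor. This is the type of prior used by Lin et al. (2024).

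Write $\mathsf E_af(p)=\sup_{\nu\in\mathcal U(p,a)}\sum_{p'}\nu(p')f(p')$, and define
$$V_0=\mathbf 1_{S_P\setminus F_P},\qquad V_r(p)=\min_a\mathsf E_aV_{r-1}(p).\tag{1}$$
Let $a_r(p)$ be a minimizing action. The clocked policy that plays $a_r(p)$ when $r$ steps remain has certified failure probability $V_r(p)$. This is the recursion behind the bounds of Lin et al. (2023, 2024), with the action optimized.

We use one standard fact of robust dynamic programming (Iyengar, 2005; Nilim and El Ghaoui, 2005). If the distribution may be reselected from $\mathcal U$ at every step, then $V_r(p)$ is the least worst-case probability of missing $F_P$ for $r$ steps, over all history-dependent policies. So any such policy gives an upper bound on $V_r(p)$.

## 3. Problem Statement

**Definition 2 (Switching policy).** An *$m$-mode policy* consists of $m$ stationary policies, called modes, an initial mode, and a switching rule. In mode $i$ the agent acts according to the $i$th policy. After a transition $(p,a,p')$, it draws its next mode from a distribution depending only on $(i,p,a,p')$. The policy is *deterministic* if none of its choices is random.

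A one-mode policy is a stationary policy. For a policy $\sigma$, let $\mathrm{Fail}(\sigma)$ be the supremum of $\Pr(p_T\notin F_P)$ over consistent models.

We compare $\sigma$ with a clocked policy that has a tighter deadline $H$. For $\lambda\ge1$ and $\delta\in(0,1)$, a *$(\lambda,\delta)$-instance* is a product MDP with a prior, together with positive integers $H$ and $T$, such that
$$T\ge\lambda H\qquad\text{and}\qquad V_H(p_0)\le\delta .$$

**Problem 1.** Determine
$$\Gamma_m(\lambda,\delta)=\sup_{(\lambda,\delta)\text{-instances}}\ \ \inf_{m\text{-mode }\sigma}\ \mathrm{Fail}(\sigma),$$
and construct policies that achieve it.

Our upper bounds hold for every product MDP and every prior. Our lower bounds use only the task "visit the goal within $T$ steps", for which the product is the MDP itself. They also use an absorbing non-accepting state, called the *trap*.

## 4. Proposed Algorithms

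### 4.1 A Stationary Policy for Constraint Satisfaction

For $z>0$, put
$$b_\lambda(z)=\frac{\int_0^1z^s\,ds}{\int_0^\lambda z^s\,ds},\qquad \Phi_\lambda(\delta)=\inf_{z>0}\big(b_\lambda(z)+z\delta\big).$$
Thus $b_\lambda(z)=(z-1)/(z^\lambda-1)$ for $z\ne1$. It decreases in $\lambda$, and letting $z\to0$ shows that $\Phi_\lambda\le1$.

Algorithm 1 modifies (1) in two ways. It charges for each step through an affine map $g$, and it caps the result at one.

> **Algorithm 1: Off-line computation of $\pi_z$**
>
> **Input:** product MDP with a prior; integers $H\le T$; parameter $z>0$.
>
> 1. Set $w=z^{1/H}$, $\ g(y)=wy+1/(1+w+\dots+w^{T-1})$, and $J_0=V_0$.
> 2. For $r=1,\dots,H$, set $J_r=0$ on $F_P$, and $J_r(p)=\min\{1,\ g(\min_a\mathsf E_aJ_{r-1}(p))\}$ elsewhere.
> 3. Return $\pi_z(p)\in\arg\min_a\mathsf E_aJ_H(p)$.

**Theorem 1.** *For all $\lambda\ge1$ and $\delta\in(0,1)$,*
$$\Gamma_1(\lambda,\delta)=\Phi_\lambda(\delta).$$
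*More precisely:*

*(a) On every $(\lambda,\delta)$-instance, $\mathrm{Fail}(\pi_z)\le b_\lambda(z)+z\delta$.*

*(b) For every $\epsilon\in(0,1/2)$ and $\eta>0$, there is a $(\lambda,\delta)$-instance with an $\epsilon$-prior on which every stationary policy, randomized or not, has $\mathrm{Fail}\ge\Phi_\lambda(\delta)-\eta$.*

**Proof.** Write $g^r$ for the $r$th iterate of $g$. The sequence $g^r(0)$ is increasing, with $g^T(0)=1$ and $g^H(0)=b_{T/H}(z)$. Increasing affine maps commute with $\min_a\mathsf E_a$, so induction gives $J_r\le g^r(V_r)$. With $J=J_H$, we obtain
$$J(p_0)\le g^H(\delta)\le b_\lambda(z)+z\delta .$$

The update in line 2 is monotone and $J_1\le J_0$. Hence one more update would give $J_{H+1}\le J$. At every $p\notin F_P$ with $J(p)<1$, this says that $g(\mathsf E_{\pi_z(p)}J(p))\le J(p)$.

Fix a consistent model. Let $\tau$ be the first time $t$ at which $t=T$, $p_t\in F_P$, or $J(p_t)=1$. Then $Y_t=g^t(J(p_t))$, stopped at $\tau$, is a nonnegative supermartingale. If $p_T\notin F_P$, then either $\tau=T$ and $Y_\tau\ge g^T(0)=1$, or $J(p_\tau)=1$ and $Y_\tau=g^{\tau+T}(0)\ge1$. Markov's inequality proves (a).

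For (b), see the appendix. ∎

**Corollary 1.1.** *With twice the time, the optimal guarantee is $\Gamma_1(2,\delta)=2\sqrt\delta-\delta$. With no extra time there is no guarantee: $\Gamma_1(1,\delta)=1$ for every $\delta\in(0,1)$.*

**Proof.** We have $b_2(z)=1/(1+z)$, so the infimum is attained at $z=\delta^{-1/2}-1$. Also $b_1\equiv1$. ∎

The shortest-path fallback of Lin et al. (2024) has no bound of this kind. Suppose it is offered a path of length $d$ on which every unintended transition enters the trap, and a deterministic path of length $d+1$. It takes the first, and its failure probability can be $1-(1-\epsilon)^d$ however large $T$ is. Yet $V_{d+1}(p_0)=0$.

### 4.2 Switching Among a Fixed Number of Policies

For $\lambda>1$, define
$$\mu=\Big(\frac{\lambda}{\lambda-1}\Big)^{1/m},\qquad c_m(\lambda)=\frac1{1+m(\mu-1)}.$$

Our $m$-mode policy uses its modes to record how high the risk has been. At each state it picks a *virtual deadline* $r$ and acts as the clocked policy would with $r$ steps left. Higher modes accept longer virtual deadlines in exchange for lower risk.

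Let $\kappa=c_m(\lambda)\ln(1/\delta)$. For $i=1,\dots,m$, put
$$\delta_i=\delta e^{(i-1)(\mu-1)\kappa},\qquad B_i=(\lambda-1)\mu^{i-1},\qquad h_i(v)=B_i\Big(1+\frac{\ln(1+v/\delta_i)}{\kappa}\Big).$$
Note that $\delta_m=e^{-\kappa\mu}<1$. Cut $[0,1]$ at $\delta_2,\dots,\delta_m$ into consecutive intervals $I_1,\dots,I_m$, each containing its left endpoint. Write $\mathrm{band}(v)=i$ if $v\in I_i$.

> **Algorithm 2: Deterministic switching**
>
> Start in mode 1. In mode $i$ at state $p$:
>
> 1. Among the $r\in\{0,\dots,H\}$ with $\mathrm{band}(V_r(p))\le i$, take the smallest minimizer of $r/H+h_i(V_r(p))$.
> 2. Play $a_r(p)$ and observe $p'$.
> 3. Move to mode $\max\{i,\ \mathrm{band}(V_{r-1}(p'))\}$.
>
> If $r=0$ or no $r$ qualifies, play a fixed action and keep the mode.

These choices can be tabulated in one pass through (1). The stored policy has $m$ entries for each state and each transition of the product MDP.

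**Theorem 2.** *For all $\lambda>1$ and $m\ge1$,*
$$\lim_{\delta\to0}\frac{\ln\Gamma_m(\lambda,\delta)}{\ln\delta}=c_m(\lambda).$$
*More precisely:*

*(a) On every $(\lambda,\delta)$-instance, Algorithm 2 has $\mathrm{Fail}\le\big(\tfrac{4\lambda}{\lambda-1}\big)^m\delta^{c_m(\lambda)}$.*

*(b) For every $\eta>0$ there is $\gamma>0$ such that, for every $\delta\in(0,1)$, some $(\lambda,\delta)$-instance with a known MDP has $\mathrm{Fail}(\sigma)\ge\gamma\,\delta^{c_m(\lambda)+\eta}$ for all $m$-mode policies $\sigma$, randomized or not.*

**Proof.** Define $h(v)=B_i(1+\kappa^{-1}\ln\max\{1,v/\delta_i\})$ for $v\in I_i$. Direct substitution shows that $h$ is continuous and that
$$h(1)=\lambda+B_m,\qquad h\le h_i\le h+B_i\kappa^{-1}\ln2\quad\text{on the closure of }I_i.\tag{2}$$

Fix a consistent model. Let $i_t$ and $r_t$ be the mode and virtual deadline at time $t$. Put
$$v_t=V_{r_t}(p_t),\qquad W_t=\frac{t+r_t}{H}+h_{i_t}(v_t).$$
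Stop at the first time $\tau$ with $\tau=T$ or $r_\tau=0$. The choice $r=H$ qualifies at time 0, and $r_t-1$ qualifies at time $t+1$. Hence $r_t$ is defined up to time $\tau$, and
$$W_0\le\lambda+B_1\kappa^{-1}\ln2,\qquad W_{t+1}\le\frac{t+r_t}{H}+h_{i_{t+1}}(v'),\tag{3}$$
where $v'=V_{r_t-1}(p_{t+1})$ has conditional mean at most $v_t$.

If $p_T\notin F_P$, then
$$W_\tau\ge\lambda+B_{i_\tau}.\tag{4}$$
For $\tau=T$ this follows from $T\ge\lambda H$. Otherwise $r_\tau=0$ and $v_\tau=1$, so $i_\tau=m$ and (2) applies.

Fix $l\in\{1,\dots,m\}$ and put $C=4\lambda/(\lambda-1)$. We claim that
$$Y_t=C^{-i_t}\,e^{\kappa W_t/B_l}\,\mathbf 1\{i_t\le l\},$$
stopped at $\tau$, is a supermartingale. Let $f=e^{\kappa h/B_l}$ and $f_i=e^{\kappa h_i/B_l}$. For $i\le l$, the function $f_i$ is a positive multiple of $(v+\delta_i)^{\alpha_i}$, where $\alpha_i=B_i/B_l\in[4/C,1]$. It is therefore increasing and concave.

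Suppose $i_t=i\le l$, and let $\ell$ be the tangent line of $f_i$ at $v_t$. Then $\ell\ge f_i>0$ on $[0,1]$. There are three cases for the next mode $i'$.

- If $i'=i$, then $f_{i'}(v')\le\ell(v')$.
- If $i'>l$, then $Y_{t+1}=0$.
- If $i<i'\le l$, then $v_t<\delta_{i+1}\le v'$. The slope of $\ell$ is at least $f_i'(\delta_{i+1})\ge\alpha_if(\delta_{i+1})/(2\delta_{i+1})$. On $I_1\cup\dots\cup I_l$, the function $f$ is continuous and piecewise a power with exponent at most one, so $f(v)/v$ is nonincreasing. Using (2),
$$f_{i'}(v')\le2f(v')\le\frac{2f(\delta_{i+1})}{\delta_{i+1}}\,v'\le C\,\ell(v').$$

In every case, (3) gives $Y_{t+1}\le Y_t\,\ell(v')/\ell(v_t)$. Since $\ell$ is affine and increasing, the claim follows.

By (3), $Y_0\le2C^{-1}e^{\kappa\lambda/B_l}$. By (4), failure with $i_\tau=l$ forces $Y_\tau\ge C^{-l}e^{\kappa\lambda/B_l+\kappa}$. This event therefore has probability at most $2C^{l-1}e^{-\kappa}$. The sum over $l$ is at most $C^me^{-\kappa}$, which proves (a).

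For (b), see the appendix. ∎

**Corollary 2.1.** *No fixed number of modes recovers the clocked guarantee. The exponents increase from $c_1(\lambda)=1-1/\lambda$ to*
$$c_\infty(\lambda)=\frac1{1+\ln\frac{\lambda}{\lambda-1}}<1.$$

**Proof.** For $x>1$, the quantity $m(x^{1/m}-1)$ decreases to $\ln x$. ∎

### 4.3 Recovering the Clocked Guarantee by Random Switching

The barrier in Corollary 2.1 disappears when the number of modes may grow with the required reliability.

**Theorem 3.** *Let $\lambda>1$ and $\delta\in(0,1)$.*

*(a) Let $\eta\in(0,1]$, $s=\min\{\lambda-1,1\}/4$, and $N=\lceil2s^{-2}\ln(16/(\eta^2\delta))\rceil$. Every $(\lambda,\delta)$-instance has an $(N+1)$-mode policy with $\mathrm{Fail}\le(1+\eta)\delta$.*

*(b) For every $m$, we have $\Gamma_m(\lambda,\delta)\ge27^{-\lambda m}\,\delta^{1-1/(4\lambda)}$.*

*(c) For every $H\ge2m$, there is a $(\lambda,\delta)$-instance with this $H$ on which every deterministic $m$-mode policy has $\mathrm{Fail}\ge\delta^{1-1/(4\lambda)}$.*

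*The lower bounds hold for known MDPs. In particular, for fixed $\lambda$, the least $m$ with $\Gamma_m(\lambda,\delta)\le2\delta$ is $\Theta(\log(1/\delta))$ as $\delta\to0$.*

**Proof.** (a) If $H\le N$, use the modes as an exact clock. Otherwise put
$$\theta=\frac{N}{(1+2s)H}<1,\qquad w=1+\theta s,\qquad \xi=\eta/4.$$
The modes are $0,\dots,N$. Start in mode 0. After each step, increase the mode by one with probability $\theta$, independently of everything else, until it reaches $N$. In mode $i$ at state $p$, choose $r\in\{0,\dots,H\}$ to minimize
$$\big(V_r(p)+\xi\delta\big)\big(1+\xi\,w^{r-H}(1+s)^i\big).\tag{5}$$
Play $a_r(p)$, or a fixed action if $r=0$.

Let $Y_t$ be the minimum in (5) at time $t$. Stop at the first time $\tau$ with $\tau=T$ or $r_\tau=0$. Evaluate (5) at time $t+1$ with $r=r_t-1$. Given the past, its two factors are independent. The first does not increase in mean, by (1). Neither does the second, because the mean of $(1+s)^i$ grows by a factor of at most $w$. So the stopped process is a supermartingale, with $Y_0\le(1+\xi)^2\delta$.

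Since $s\le1/4$,
$$\ln\big(w^{-H}(1+s)^N\big)\ge\frac{Ns}{1+s}-\frac{Ns}{1+2s}\ge\frac{Ns^2}{2}\ge\ln\frac1{\xi^2\delta}.$$
Suppose that $p_T\notin F_P$ and $i_T=N$. If $\tau=T$, this inequality gives $Y_\tau\ge1$. If $\tau<T$, then $V_0(p_\tau)=1$ gives $Y_\tau\ge1$.

Finally, $T\ge(1+4s)H$ implies $N\le(1-s)\theta T$. The Chernoff bound gives $\Pr(i_T<N)\le e^{-s^2N/2}\le\xi^2\delta$. Hence
$$\mathrm{Fail}\le\big((1+\xi)^2+\xi^2\big)\delta\le(1+\eta)\delta .$$

(b), (c) Let $H\ge2m$ and $T=\lceil\lambda H\rceil$, and define $q$ by $q^{H-1+T}=\delta$. The MDP has one state besides the goal and the trap, with two actions.

- *Try* stays in that state with probability $q$, and otherwise reaches the goal.
- *Commit* enters the trap with probability $q^T$, and otherwise reaches the goal.

Trying $H-1$ times and then committing shows that $V_H(p_0)\le\delta$. Since $H-m\ge H/2$ and $H-1+T\le2\lambda H$,
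$$q^{T+m-1}\ge\delta^{1-1/(4\lambda)}.\tag{6}$$

Fix an $m$-mode policy. Let $d_t$ be the probability that it first commits at time $t$ when every try is made to stay. Then
$$\mathrm{Fail}=q^T\Big(1-\sum_{t<T}d_t\Big)+q^T\sum_{t<T}d_tq^t.\tag{7}$$
A deterministic policy commits before time $m$ or never, because a mode must repeat. So (6) and (7) give (c).

In general, $d_t=u^\top Q^tv$ for vectors $u,v$ and a substochastic $m\times m$ matrix $Q$. Its eigenvalues $\zeta_0,\dots,\zeta_{m-1}$ lie in the closed unit disk. Newton interpolation and the Cayley–Hamilton theorem give
$$Q^t=\sum_{j<m}e_{t,j}\prod_{i<j}(Q-\zeta_iI).$$
Here $e_{t,j}$ is the sum of the $\binom tj$ monomials of degree $t-j$ in $\zeta_0,\dots,\zeta_j$. With $d^*=\max_{t<m}d_t$, expanding the products yields
$$d_t\le\sum_j\binom tj2^jd^*=3^td^*.$$
If $d^*\le3^{-T}$, the first term of (7) is at least $q^T/2$. Otherwise the second is at least $3^{-T}q^{T+m-1}$. Take $H=2m$, so that $T\le3\lambda m$. Then (6) gives (b). ∎

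**Corollary 3.1.** *Suppose that $T\ge\lambda H$ and that $V_H(p)\le\delta$ at every state where an episode can begin. Let $\sigma$ be a policy from part (a) of Theorem 1, 2 or 3, with failure bound $f\le1-Pr_{des}$, where $Pr_{des}>0$. Before each episode, select $\sigma$ with probability $Pr_{des}/(1-f)$, and otherwise run any RL algorithm. Then every episode satisfies the constraint with probability at least $Pr_{des}$, conditionally on all earlier episodes.*

**Proof.** None of the three constructions depends on $p_0$. So $\sigma$ succeeds with probability at least $1-f$ from every possible starting state. ∎

## 5. Numerical Results

The values below are evaluations of the formulas above.

**Case 1.** Take $\lambda=2$. By Corollary 1.1, a stationary fallback that meets $Pr_{des}$ exists on every instance exactly when
$$\sqrt{Pr_{des}}+\sqrt\delta\le1 .$$
Lin et al. (2024) use the thresholds $0.6$, $0.7$ and $0.9$. For these, the largest admissible values of $\delta$ are about $0.051$, $0.027$ and $0.0026$.

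**Case 2.** The exponent $c_m$ is the fraction of the clocked policy's digits of reliability that $m$ modes can always retain as $\delta\to0$. Table 1 shows that additional modes matter most when there is little spare time.

| $\lambda$ | $c_1$ | $c_2$ | $c_4$ | $c_\infty$ |
|---|---|---|---|---|
| 1.1 | 0.091 | 0.178 | 0.233 | 0.294 |
| 2 | 0.500 | 0.547 | 0.569 | 0.591 |
| 5 | 0.800 | 0.809 | 0.813 | 0.818 |

*Table 1: Optimal reliability exponents.*

## 6. Conclusion

We determined how much reliability is lost when a fallback policy is moved from the time-product MDP to the product MDP. A stationary policy can guarantee exactly $\Phi_\lambda(\delta)$. A fixed number of modes improves the exponent to $c_m(\lambda)$, and logarithmically many randomly switched modes recover the clocked guarantee.

The savings are in the size of the policy, since the off-line computation still makes $H$ passes over the product MDP. For stationary policies on known MDPs, Theorem 2 shows that $\Phi_\lambda$ has the right exponent. Whether it is also the exact value in that case remains open.

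## Appendix

### Proof of Theorem 1(b)

Fix positive integers $n,k$ with $k/n>\lambda$. We construct instances that force a failure probability arbitrarily close to $\Phi_{k/n}(\delta)$, and then let $k/n$ decrease to $\lambda$. The function $\Phi$ enters through the following inequality.

**Lemma 1.** *Let $u_0,\dots,u_n:[0,1]\to[0,1]$ be concave, with $u_t(1)=1$. Let $\psi_0,\dots,\psi_k\in[0,1]$, with $\psi_0=0$ and $\psi_k=1$. Suppose that for all $t<n$, $j<k$ and $x\in[0,1]$,*
$$u_t(x)\ge\psi_j\ \Longrightarrow\ u_{t+1}(x)\ge\psi_{j+1}.\tag{8}$$
*Then $u_n(\delta)\ge\Phi_{k/n}(\delta)$.*

**Proof.** Concavity gives $u_0(x)\ge x$, and (8) gives $u_t(0)\ge\psi_t$.

Suppose that $u_n(\delta)<\Phi_{k/n}(\delta)\le1$. Take a supporting line $\ell(x)=b+zx\ge u_n(x)$ at $\delta$. Then $z>0$, since $\ell(1)\ge1>\ell(\delta)$. Also $0\le b<b_{k/n}(z)$. Increase $b$ slightly, so that $0<b<b_{k/n}(z)$.

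Let $g$ be the affine map with slope $w=z^{1/n}$ and $g^n=\ell$. The points $x_i=g^i(0)$ are strictly increasing, and $x_k=b/b_{k/n}(z)<1$.

Let $y_0$ be the largest real number such that $y_i:=g^i(y_0)\le\psi_i$ for all $0\le i\le k$. Let $j$ be the largest index with $y_j=\psi_j$. Since $y_0\le0$, we have $y_i\le x_i$ for all $i$. In particular $y_k<1$, so $j<k$.

If $j+n\le k$, apply (8) $n$ times at $x=\psi_j$. This gives
$$\psi_{j+n}\le u_n(\psi_j)\le\ell(y_j)=y_{j+n},$$
contrary to the choice of $j$. Hence $t^*:=j-(k-n)$ satisfies $0<t^*<n$.

We claim that
$$u_t(x_{j-t})\ge\psi_j\qquad(0\le t\le t^*).$$
For $t=0$, we have $u_0(x_j)\ge x_j\ge y_j=\psi_j$. If the claim holds for some $t<t^*$, then
$$u_{t+1}(x_{j-t})\ge\psi_{j+1}\ge y_{j+1},\qquad u_{t+1}(x_0)\ge\psi_{t+1}\ge y_{t+1}.$$
The points $(x_i,y_{t+1+i})$ are collinear, because the increments of both coordinates are geometric with ratio $w$. Concavity between $i=0$ and $i=j-t$ therefore gives $u_{t+1}(x_{j-t-1})\ge y_j=\psi_j$. This proves the claim.

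At $t=t^*$ the claim reads $u_{t^*}(x_{k-n})\ge\psi_j$. Applying (8) another $n-t^*=k-j$ times gives $u_n(x_{k-n})\ge1$. But $u_n(x_{k-n})\le\ell(x_{k-n})=x_k<1$, a contradiction. ∎

**Promises and attacks.** A *promise* is a pair $(t,x)\in\{0,\dots,n\}\times[0,1]$. It stands for a task with at most $t$ long delays left and failure probability at most $x$. A *tournament* specifies exactly one of $P\to Q$ and $Q\to P$ for every two distinct promises. We read $P\to Q$ as "offered $P$ and $Q$, the agent takes $Q$".

An *attack* is a finite rooted tree labeled by promises. Each internal node is of one of three kinds.

- A *delay* at $(t,x)$, where $t\ge1$, has the single child $(t-1,x)$.
- A *split* at $(t,x)$ has children $(t,x')$ and $(t,x'')$ with $x'<x<x''$. They are taken with the probabilities that preserve the mean $x$.
- A *swap* at $P$ has a single child $Q\ne P$.

An attack is *legal* for a tournament if $P\to Q$ at every swap. Its *$j$-value* is the probability that the path from the root contains at least $j$ delays or ends at a leaf with $x=1$.

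**Lemma 2.** *For every $\eta'>0$ there is a finite family of attacks with root $(n,\delta)$, each with $k$-value greater than $\Phi_{k/n}(\delta)-\eta'$, such that for every tournament one of them is legal.*

**Proof.** Fix a tournament. Let $U_j(P)$ be the supremum of the $j$-values of legal attacks with root $P$. Clearly $U_0=1$, $U_j\ge U_{j+1}$ and $U_j(t,1)=1$. Adding a new root to one or two attacks shows that $U_j(t,\cdot)$ is concave, and that
$$U_{j+1}(t+1,x)\ge U_j(t,x),\qquad P\to Q\ \Longrightarrow\ U_j(P)\ge U_j(Q).\tag{9}$$

Put $u_t(x)=U_k(t,x)$ for $x>0$, and define $u_t(0)$ as the limit from the right. Each $u_t$ is concave, and continuous on $[0,1)$. Put $\psi_0=0$ and
$$\psi_j=\inf\{U_k(Q):U_j(Q)=1\}\qquad(1\le j\le k).$$
Then $\psi_k=1$.

We verify (8), which is trivial at $x=1$. Suppose that $u_t(x)\ge\psi_j$, and let $P=(t,x')$ with $x<x'<1$. We show that $U_j(P)=1$. This is clear if $j=0$ or $U_k(P)=1$. Otherwise, concavity and $u_t(1)=1$ give $U_k(P)>\psi_j$. So there is a promise $Q$ with $U_j(Q)=1$ and $U_k(Q)<U_k(P)$. By (9), $Q\to P$ is impossible. Hence $P\to Q$, and $U_j(P)=1$.

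By (9) again, $U_{j+1}(t+1,x')=1$, so $u_{t+1}(x')\ge\psi_{j+1}$. Letting $x'$ decrease to $x$ proves (8).

Lemma 1 now gives, for every tournament, a legal attack from $(n,\delta)$ with $k$-value greater than $\Phi_{k/n}(\delta)-\eta'$. The set of tournaments is a product of two-point spaces, so it is compact. Legality of a given attack depends on finitely many coordinates, so it defines an open set. A finite subcover gives the family. ∎

**The instance.** Let $X$ be the finite set of promises used by this family, and let $N$ bound the number of nodes in each attack. Fix a large integer $R$, and put $L=NR\,2^{|X|^2}$.

We first describe the instance with free choices for the environment and exact probabilities at splits. Its main states are the pairs $(P,l)$, where $P=(t,x)\in X$ and $l\in\{0,\dots,L\}$ is a *layer*. The initial state is $((n,\delta),0)$. At $(P,l)$ the environment has the following options, for any layers $l',l''>l$.

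- *Stop:* enter the trap if $x=1$, and the goal otherwise.
- *Delay:* follow a deterministic corridor of $K$ steps to $((t-1,x),l')$, provided this promise is in $X$.
- *Split:* for any split of $P$ into $P',P''\in X$, move to $(P',l')$ or $(P'',l'')$ with the probabilities of that split.
- *Offer* $Q\in X\setminus\{P\}$: move to the decision state $(\{P,Q\},l')$. There the agent chooses between $(P,l')$ and $(Q,l')$.

A decision state does not record which of its two promises the agent held before.

**Conversion to an $\epsilon$-prior.** Replace each choice of the environment by a long chain of states. The intended successor of each is the next one, and its unintended successors are the options. The last state of the chain takes the stop option. A consistent model can put almost all of the mass $\epsilon$ on one option, and so select it with probability arbitrarily close to one.

Replace each split by at most $i$ rounds. If $j$ consecutive unintended transitions occur in a round, the run moves to the child with the larger $x$. An intended transition ends the round. After $i$ rounds the run moves to the other child. The first child then has probability at most $1-(1-\epsilon^j)^i$, with equality in one consistent model. These numbers are dense in $[0,1]$. Choose $i$ and $j$ to approximate the required probability from below, as closely as desired.

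**The clocked guarantee.** Layers increase, so before absorption every run takes at most $C$ steps outside the corridors, where $C$ does not depend on $K$. Put $H=nK+C$ and $T=kK-1$. For large $K$, we have $T\ge\lambda H$.

Consider the history-dependent policy that keeps its previous promise at every offer. It meets at most $n$ delays, so it is absorbed by time $H$. Its coordinate $x$ is a supermartingale under every selection from the prior, and it enters the trap only when $x=1$. Hence $V_H(p_0)\le\delta$.

**Stationary policies.** Fix a stationary policy. In each layer $l\ge1$, it defines a tournament on $X$: orient each pair toward a choice that has probability at least $1/2$. At least $NR$ layers have the same tournament. Extend it to all promises, and take a legal attack from Lemma 2.

Assign the root to layer 0. Assign to the other nodes disjoint blocks of $R$ of these layers, with each parent's block entirely before its children's blocks. The environment imitates the attack as follows.

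- A delay or split leads to the first layer of the child's block.
- For a swap from $P$ to $Q$, it offers $Q$ in successive layers of the child's block. It continues with the child as soon as the agent takes $Q$, and stops after $R$ refusals.
- At a leaf, it stops.

The blocks are disjoint, so each state receives at most one instruction. These instructions therefore define a single consistent model, up to the conversion errors above.

The probability that some swap is refused $R$ times is at most $N2^{-R}$. A run with $k$ delays has not reached the goal by time $T$. So the failure probability is at least $\Phi_{k/n}(\delta)-\eta'-N2^{-R}$, less the conversion errors. All these errors can be made arbitrarily small, uniformly in the policy, before $K$ is chosen.

**The limit.** For $\lambda'>\lambda$, the ratio $\rho(z)=b_{\lambda'}(z)/b_\lambda(z)$ is less than one and decreases in $z$. For $z>1/\delta$, we have $z\delta>1\ge\Phi_\lambda(\delta)$. Thus $\Phi_{\lambda'}(\delta)\ge\rho(1/\delta)\,\Phi_\lambda(\delta)$. Since $\rho(1/\delta)\to1$ as $\lambda'=k/n$ decreases to $\lambda$, the proof is complete. ∎

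### Proof of Theorem 2(b)

**The instance.** Take integers $K\ge1$ and $L\ge m+1$, to be chosen later. Put
$$n=KL,\qquad k=\lfloor\lambda n\rfloor+1,\qquad M=L^2,\qquad q=\delta^{1/M}.$$
A *position* is a pair $(t,x)\in\{0,\dots,n\}\times\{0,\dots,3M\}$. The initial state is $(0,0)$. At a position, one of the following moves is drawn uniformly from those available.

- *Stop:* enter the trap if $x\ge M$, and the goal otherwise.
- *Delay*, if $t<n$: follow a corridor of $R$ steps to $(t+1,x)$.
- *Gamble*, if $x<3M$: move to $(t,x+1)$ with probability $q$, and to the goal otherwise. The first outcome is called a *slip*.
- *Offer* $X$, for any set $X$ of positions containing the current one: enter a decision state that records only $X$. There the agent chooses any position in $X$.

After a decision, the run enters a copy of the chosen position at which offers are unavailable. Thus two offers are never consecutive.

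The history-dependent policy that always keeps its position meets at most $n$ delays. Before absorption it takes at most $C$ other steps, where $C$ depends only on $n$ and $M$. It enters the trap only if its first $M$ gambles all slip. With $H=nR+C$, this gives $V_H(p_0)\le q^M=\delta$. Put $T=kR-1$, and fix $R$ so large that $T\ge\lambda H$. The states, $H$ and $T$ do not depend on $\delta$.

**Reduction to counting slips.** Fix an $m$-mode policy. For each of its random choices, fix a most likely outcome. A *path* is a finite run in which the policy always makes these choices. Its *cost* is its number of slips. A path is *bad* if it enters the trap or contains at least $k$ delays. Let $c^*$ be the least cost of a bad path.

There is $\gamma_0>0$, independent of $\delta$ and of the policy, such that each step of a path has probability at least $\gamma_0$, or at least $\gamma_0q$ for a slip. The initial mode has probability at least $1/m$. Truncating a bad path at time $T$ gives
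$$\mathrm{Fail}\ge m^{-1}\gamma_0^T\,\delta^{c^*/M}.$$
It therefore suffices to choose $K$ and $L$ so that $c^*/M\le c_m(\lambda)+\eta$ for every policy.

Put $\theta=mL+1$ and $c=c^*-K\theta$. Since $K\theta/M\to0$ as $L\to\infty$, we may assume that $c>0$.

**Frontiers.** Let $D(t,x)$ be the least cost of a path to either copy of $(t,x)$. For $0\le j\le K$, put
$$F_j(t)=\max\{x:D(t,x)\le j\theta\}.$$
Delays cost nothing, so $F_j(t)$ is well defined and nondecreasing in both $j$ and $t$. From $(t,x)$, the trap can be reached with $\max\{M-x,0\}$ further slips. Hence $F_j(t)\le M-c$.

Let $x_j=F_j(jL)$, and put $s_j=\lceil(x_{j+1}-x_j)/L\rceil$ for $j<K$. Then $0\le s_j\le L$, and
$$L\sum_{j<K}s_j\le M-c+KL.\tag{10}$$

**A loop in each block.** Fix $j<K$. Let $t^*$ maximize $F_j(t)-s_jt$ over $jL\le t\le(j+1)L$. Consider the line of positions
$$Z_t=\big(t,\ F_j(t^*)+1+s_j(t-t^*)\big),\qquad t^*\le t\le(j+1)L .$$
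Their second coordinates are at most $3M$. By the choice of $t^*$, every $Z_t$ lies beyond $F_j(t)$, so $D(Z_t)>j\theta$. The last one has second coordinate at least $x_j+s_jL+1>x_{j+1}$. Therefore
$$D(Z_{(j+1)L})>(j+1)\theta.\tag{11}$$

Reach $Z_{t^*}$ by a path that ends with a slip and costs at most $j\theta+1$. Then repeat the following round. Offer the whole line. If the agent chooses $Z_t$, make one delay and $s_j$ slips, arriving at $Z_{t+1}$.

During the first $m$ rounds, the cost is at most $j\theta+1+mL=(j+1)\theta$. By (11), the end of the line is never met. So all $m$ rounds can be completed, and the decision state can be entered $m+1$ times. Two of these entries have the same mode.

This gives a loop of state–mode pairs with between 1 and $m$ delays, and with $s_j$ slips per delay. Let $A_j$ be the position at the end of the last round of this loop. Offers are available there, and
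$$j\theta<D(A_j)\le(j+1)\theta.\tag{12}$$
A path of cost at most $(j+1)\theta$ reaches $A_j$ in the mode that it has on the loop.

**Merging the loops.** From $A_j$, in that mode, offer the set $\{A_0,\dots,A_{K-1}\}$. Let $A_{i(j)}$ be the agent's choice. An offer costs nothing, so (12) gives $i(j)\le j$. The decision state is the same for all $j$, so $i(j)$ takes at most $m$ values.

We now build a bad path. Reach $A_j$, and go around its loop until the loop has supplied at least $k-n+(i(j)+1)L$ delays. Make the offer just described. From $A_{i(j)}$, make all the remaining delays, of which there are at least $n-(i(j)+1)L$. It follows that
$$c^*\le K\theta+s_j\big(k-n+(i(j)+1)L+m\big).$$
Since $L\ge m+1$, this gives $c\le Ls_j\,(a+i(j))$, where $a=(\lambda-1)K+2$. Combining with (10),
$$c\,\Big(1+\sum_{j<K}\frac1{a+i(j)}\Big)\le M+KL.\tag{13}$$

List the values of $i(\cdot)$ in increasing order, starting with $i(0)=0$. Pad the list with copies of $K$ to obtain $0=i_1\le\dots\le i_{m+1}=K$. If $i_l\le j<i_{l+1}$, then $i(j)\le i_l$. The inequality of arithmetic and geometric means gives
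$$\sum_{j<K}\frac1{a+i(j)}\ \ge\ \sum_{l=1}^m\Big(\frac{a+i_{l+1}}{a+i_l}-1\Big)\ \ge\ m\Big[\Big(\frac{a+K}{a}\Big)^{1/m}-1\Big].$$
Substituting into (13),
$$\frac{c^*}{M}\le\frac{1+K/L}{1+m\Big[\Big(\frac{\lambda K+2}{(\lambda-1)K+2}\Big)^{1/m}-1\Big]}+\frac{K(mL+1)}{L^2}.$$
The right side does not depend on the policy. It tends to $c_m(\lambda)$ as first $L\to\infty$ and then $K\to\infty$. ∎
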